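# Stochastic Model Predictive Control with Optimal Disturbance Feedback in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Predictive Control (SMPC) is least conservative when it optimizes the feedback together with the nominal trajectory. The exact convex formulation, Affine Disturbance Feedback (ADF), has $\Theta(N^2)$ variables over a horizon $N$. Existing formulations of size $O(N)$ are conservative or nonconvex. We prove that this trade-off is unnecessary. Our algorithm returns a feasible policy within $\varepsilon$ of the global optimum in $N\,\mathrm{polylog}(N)\log(1/\varepsilon)$ arithmetic operations for a plant of fixed dimension. A variant takes $N^{1+o(1)}\log(1/\varepsilon)$ operations and is polynomial in the dimension. The result covers individual chance constraints in mean–deviation form, time-varying dynamics, non-zero-mean disturbances and multiplicative noise. It rests on a structural theorem: the nonconvex square-root formulation is convex up to stagewise rotations, which are determined by algebraic Riccati equations. We also prove two limits. Every linear restriction of the ADF gains can lose an arbitrarily large factor in tolerable noise. For hard constraints under bounded disturbances, essentially quadratic time is necessary unless the Strong Exponential Time Hypothesis fails.

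## I. Introduction

A quadrotor flying between obstacles in wind must plan both its path and its reaction to future gusts. The reaction determines the spread of the trajectory, and the spread determines how close the path may pass to an obstacle. Wang and Boyle [1] address this task by passing a learned disturbance forecast to an SMPC with optimized disturbance feedback. They identify the quadratic growth of ADF with the horizon as a core obstacle, and adopt the Simplified ADF (SADF) of [2], which has $O(N)$ Toeplitz gains, as an equivalent replacement.

This choice raises two questions. Can a reduced set of gains be equivalent to ADF? If not, can the full optimum still be computed at a cost that is essentially linear in the horizon?

We answer the first question negatively and the second positively. Our solver, Square-Root Tree SMPC (SqRT-SMPC), has three components:

1. **A linear-size model.** Each stage stores a mean and a square root of a covariance. The resulting program is exact but nonconvex.
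2. **An alignment theorem.** The factors of any feasible point can be rotated so that the segment joining it to the current iterate is feasible. This gives a steep descent direction whenever the iterate is far from optimal.
3. **A lazy tree.** Such directions are found and applied without visiting every stage.

The contributions are as follows:

1) *Global structure* (Theorem 1). The square-root program is convex up to rotations. In particular, every local minimizer with invertible state factors is global.

2) *Nearly optimal complexity* (Theorem 2). The total work is nearly linear in $N$, and logarithmic in the accuracy and the conditioning. Reading the data already takes $\Omega(N)$ operations, and writing down the ADF gains takes $\Omega(N^2)$.

3) *Limits* (Theorems 3 and 4). No linear restriction of the gains is lossless, and the speedup does not extend to hard constraints under a standard complexity hypothesis.

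**Table I. Feedback optimization under chance constraints**

| Method | Variables | Global ADF optimum | Nearly linear total time to that optimum |
|---|---|---|---|
| Full convex formulations [3]–[5] | $\Theta(N^2)$ | Yes | No |
| SADF [2] | $O(N)$ | No | No |
| Linearized covariance program [6] | $O(N)$ | No | No |
| Sequential square-root method [7] | $O(N)$ | Proved without chance constraints | Not established |
| SqRT-SMPC | $O(N)$ | Yes | Yes |

## II. Motivation and Related Work

### A. Disturbance Feedback and Its Simplifications

ADF makes the optimization of affine policies convex, under both robust constraints [8] and chance constraints [3]. For the robust problem, exploiting structure gives $O(N^3)$ operations per interior-point iteration [9]. Leeman et al. [10], building on [11], obtain $O(N^2)$ per iteration with a local convergence guarantee.

SADF is described in [1] as equivalent to ADF, whereas its originators report a slight increase in conservatism [2]. Theorem 3 shows that the loss is unbounded in the worst case.

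### B. Covariance and Square-Root Formulations

Covariance steering without chance constraints has exact semidefinite formulations of size $O(N)$ [12], [13]. A chance constraint introduces the square root of a variance, which is concave. Replacing it by a tangent is convex but conservative [6].

The closest work is by Kumagai and Oguri. In [7] they optimize Cholesky factors by sequential convex programming and prove global optimality when there are no chance constraints. In [5] they recover a Markovian policy from the large convex formulation. We therefore do not claim square-root variables or the sufficiency of state feedback as new. To our knowledge, no earlier method guarantees the chance-constrained optimum in subquadratic total time.

### C. Fast Interior-Point Methods

Dong, Lee and Ye [14] solve sparse *convex* programs of small treewidth in nearly linear time. Their result does not give Theorem 2, because the convex formulation here has quadratic size and the sparse one is nonconvex.

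We borrow the use of approximate $\ell_1$ descent directions with lazily updated gradients from the minimum-cost flow algorithm of Chen et al. [15]. The tree uses the barycentric spanners of Awerbuch and Kleinberg [16]. Comparing matrix factors after a rotation is familiar in low-rank optimization [17], where the rotation minimizes a distance. Here it must preserve a chain of matrix inequalities, and we obtain it from a Riccati equation.

## III. Problem Formulation

### A. Prediction Model and Constraints

Let $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z_k=(x_k,u_k)$. Given $x_0$, the model is

$$
x_{k+1}=A_kx_k+B_ku_k+\mu_k+\sum_{l=1}^{n_w}(g_{kl}+C_{kl}z_k)w_{kl},\qquad 0\le k<N. \tag{1}
$$

A disturbance estimator may supply the mean $\mu_k$ and the vectors $g_{kl}$. The matrices $C_{kl}$ allow effects such as uncertain drag. The noise is *additive* if they all vanish.

A *policy* chooses $u_k$ as any square-integrable function of $w_0,\dots,w_{k-1}$. Write $\bar z_k=\mathbb Ez_k$ and $S_k=\operatorname{Cov}(z_k)$. At each sampling instant the controller solves

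$$
\begin{aligned}
J^*=\min\ &\sum_{k=0}^N\mathbb E\|z_k-z_k^{\rm ref}\|_{Q_k}^2\\
\text{s.t. }\ &f_{ki}^\top\bar z_k+\sqrt{\operatorname{tr}(F_{ki}S_kF_{ki}^\top)}\le b_{ki},\qquad 0\le k\le N,\ 1\le i\le p.
\end{aligned}\tag{2}
$$

Each $F_{ki}$ has at most $n+m$ rows. The cost and constraints are convex in the policy. Put $d=n+m+n_w+p$, and assume $N\ge2$.

With $F=\alpha f^\top$, the constraint implies $\mathbb P(f^\top z_k>b)\le1/(1+\alpha^2)$ by Cantelli's inequality. For additive Gaussian noise and affine policies, it is exactly an individual chance constraint, with $\alpha\ge0$ the corresponding normal quantile. The ADF policies are

$$
u_k=\bar u_k+\sum_{j<k}M_{kj}w_j. \tag{3}
$$

SADF requires $M_{kj}$ to depend only on $k-j$.

*Assumption 1*: The vectors $w_k$ are independent, with zero mean and identity covariance. Each $Q_k$ is positive definite.

*Assumption 2*: Numbers $\gamma\in(0,1]$ and $R\ge2$ are known such that:

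- (i) some policy of cost at most $R$ satisfies every constraint with margin $\gamma$;
- (ii) $f_{ki}$, $F_{ki}$, $b_{ki}$, $z_k^{\rm ref}$ and $Q_k^{-1}$ have norm at most $R$;
- (iii) if the constraints are removed and independent zero-mean noise of covariance $I$ is added to every $x_{k+1}$, the optimal cost is at most $R$.

Only $\log R$ and $\log(1/\gamma)$ enter our bounds. For a fixed stabilizable plant with additive noise and bounded data, the cost in (iii) is $O(N)$. We count exact real arithmetic operations, square roots and comparisons.

### B. The Square-Root Program

Introduce $Z_k=\begin{bmatrix}L_k\\U_k\end{bmatrix}$, with $L_k\in\mathbb R^{n\times n}$ and $U_k\in\mathbb R^{m\times n}$. We do not require $L_k$ to be triangular or symmetric. Define

$$
Y_k=\Big[\,[A_k\ B_k]Z_k,\ \ (g_{kl}+C_{kl}\bar z_k)_l,\ \ (C_{kl}Z_k)_l\,\Big],\qquad
\ell_k=\big\|Q_k^{1/2}[\bar z_k-z_k^{\rm ref},\ Z_k]\big\|_F^2 .
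$$

Here $Q_k^{1/2}$ may be taken to be a Cholesky factor. The square-root program is

$$
\begin{aligned}
\min\ \sum_k\ell_k\quad\text{s.t. }\ &\bar x_0=x_0,\quad L_0=0,\quad \bar x_{k+1}=[A_k\ B_k]\bar z_k+\mu_k,\\
&L_{k+1}L_{k+1}^\top\succeq Y_kY_k^\top,\qquad f_{ki}^\top\bar z_k+\|F_{ki}Z_k\|_F\le b_{ki}.
\end{aligned}\tag{4}
$$

Its only nonconvex part is the matrix inequality. The next result is the usual regression argument; compare [5], [12], [13].

*Proposition 1 (Exactness)*: Problems (2) and (4) attain the same minimum. Every feasible point of (4) gives a feasible policy of no larger cost,

$$
u_k=\bar u_k+U_kL_k^\dagger(x_k-\bar x_k). \tag{5}
$$

*Proof*: Under any policy, $\operatorname{Cov}(x_{k+1})=\mathcal T_k(\bar z_k,S_k)$, where

$$
\mathcal T_k(\bar z,S)=[A_k\ B_k]S[A_k\ B_k]^\top+\sum_l\big[(g_{kl}+C_{kl}\bar z)(g_{kl}+C_{kl}\bar z)^\top+C_{kl}SC_{kl}^\top\big].
$$

This map is monotone in $S$, and $\mathcal T_k(\bar z_k,Z_kZ_k^\top)=Y_kY_k^\top$. The cost and constraint functions are also monotone in $S_k$.

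Given a feasible policy, keep its means, choose $L_kL_k^\top=S_k^{xx}$, and set $U_k=S_k^{ux}(S_k^{xx})^\dagger L_k$. The Schur complement gives $Z_kZ_k^\top\preceq S_k$. This point is therefore feasible for (4), with no larger cost.

Conversely, apply (5). If $\operatorname{Cov}(x_k)\preceq L_kL_k^\top$, then

$$
S_k\preceq Z_kL_k^\dagger L_kZ_k^\top\preceq Z_kZ_k^\top ,
$$

and so $\operatorname{Cov}(x_{k+1})\preceq L_{k+1}L_{k+1}^\top$. Induction proves feasibility and the cost bound. Finally, (4) has a closed nonempty feasible set and a coercive objective. ∎

For additive noise, (5) is of the form (3). Thus $J^*$ is exactly the ADF optimum.

## IV. SqRT-SMPC

### A. Stage Barriers

Fix $\varepsilon\in(0,1]$, and set $\omega=\gamma\varepsilon/(2R)$ and $\rho=(R+1)/\omega$. To obtain an easy starting point, replace each $b_{ki}$ in (4) by $b_{ki}-\omega+\xi$, where $\xi\ge0$ is a new variable. Add variables $\tau_k\ge\ell_k$ and minimize

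$$
c=\rho\xi+\sum_k\tau_k .
$$

Call this the *elastic program*. Its minimum $c^*$ is attained, by coercivity.

Give stage $k$ its own vector $y_k=(\xi,\bar z_k,Z_k,\tau_k,L_{k+1})$, of dimension at most $q=O(d^2)$. At stage $0$, the entries $\bar x_0$ and $L_0$ are constants. At stage $N$, the entry $L_{N+1}$ is absent. The interfaces are

$$
\mathrm{in}(y_k)=(\xi,\bar x_k,L_k),\qquad \mathrm{out}(y_k)=(\xi,\ [A_k\ B_k]\bar z_k+\mu_k,\ L_{k+1}),
$$

with $\mathrm{in}(y_0)$ and $\mathrm{out}(y_N)$ empty. A point $y=(y_k)$ is *consistent* if $\mathrm{out}(y_k)=\mathrm{in}(y_{k+1})$ for all $k<N$.

Every inequality can be written as $X\Omega X^\top\succeq0$. The *block* $X=[L\mid Y]$ is affine in one $y_k$, its leading part $L$ is $r\times r$, and $\Omega=\operatorname{diag}(I_r,-I)$. Stage $k$ has the blocks

$$
\begin{gathered}
[L_{k+1}\mid Y_k]\quad(k<N),\qquad [\,b_{ki}-\omega+\xi-f_{ki}^\top\bar z_k\mid\operatorname{vec}(F_{ki}Z_k)^\top],\qquad[\,\xi\,],\\
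\Big[\tfrac{\tau_k+1}2\ \Big|\ \tfrac{\tau_k-1}2,\ \operatorname{vec}\big(Q_k^{1/2}[\bar z_k-z_k^{\rm ref},Z_k]\big)^\top\Big].
\end{gathered}
$$

The first is the *covariance block*. The others are *cone blocks*: they have $r=1$, and their leading entry must also be nonnegative. A feasible point is *interior* if $\Gamma:=X\Omega X^\top\succ0$ for every block. Let $\nu=O(Nd)$ be the sum of $r$ over all blocks.

When $\Gamma\succ0$, define

$$
\psi(X)=-\tfrac12\log\det\Gamma,\qquad
\|\Delta\|_X^2=2\big\|\Gamma^{-1/2}\Delta\Omega X^\top\Gamma^{-1/2}\big\|_F^2-\operatorname{tr}(\Gamma^{-1}\Delta\Omega\Delta^\top). \tag{6}
$$

The barrier $\psi$ is nonconvex for $r\ge2$, but Lemma 1 shows that $\|\cdot\|_X$ is a Euclidean norm. Both $\nabla\psi$ and $\|\Delta\|_X^2$ are rational expressions.

For a displacement $\Delta_k$ of $y_k$, let $\|\Delta_k\|_{y_k}^2$ be the sum of the squared norms of the induced block displacements. These displacements determine $\Delta_k$, since $Q_k\succ0$, so this is also a Euclidean norm. The potential is

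$$
\Phi_t(y)=t\,c(y)+\sum_{\text{blocks}}\psi(X)=\sum_k\phi_k(y_k),
$$

where the term $t\rho\xi$ is assigned to stage $0$.

### B. The Template Tree

Place the stages, in order, at the leaves of a tree of depth $h$ with at most $\beta$ children per node. Each node represents an interval of stages. Leaf $k$ stores an *anchor* $\hat y_k$, which is an earlier value of $y_k$.

A *direction* on an interval is a tuple $\Delta=(\Delta_k)$ whose interface displacements agree between consecutive stages. Its *length* and *slope* are

$$
|\Delta|=\sum_k\|\Delta_k\|_{\hat y_k},\qquad \operatorname{slope}(\Delta)=\sum_k D\phi_k(\hat y_k)[\Delta_k].
$$

Its *signature* consists of its two outer interface displacements and its slope. Signatures have dimension at most $D=2(1+n+n^2)+1$.

Each node stores a short list of directions, called *templates*.

- At a leaf, the templates are an orthonormal basis for $\|\cdot\|_{\hat y_k}$.
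- At an internal node, consider the coefficient vectors over the children's templates for which adjacent interfaces agree. They form a subspace on which the signature is linear. The templates are obtained by applying Lemma 2 below to this linear map. Only their coefficients and signatures are stored.

Lemma 2 loses a factor $\chi$ per level. Set

$$
\kappa=\sqrt q\,\chi^h,\qquad \eta=\frac1{100\kappa(h+2)}. \tag{7}
$$

Each node $v$ also holds a vector $a_v$ of pending coefficients for its templates $T_{v,j}$. The current iterate is represented implicitly as

$$
y_k=\hat y_k+\sum_{v\ni k}\sum_j a_{v,j}(T_{v,j})_k. \tag{8}
$$

### C. The Whole Algorithm

To initialize, solve the unconstrained linear-quadratic problem in Assumption 2(iii) by its Riccati recursion. Take its means, factors $L_k$ of its state covariances, and $U_k=K_kL_k$, where $K_k$ are its gains. Put $\tau_k=\ell_k+1$. Let $\xi$ be $2$ plus the largest violation, if any, of a scalar inequality in (4). At the resulting point $y^0$, every block has $\Gamma\succeq I$.

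**Algorithm 1: $\mathrm{Move}(v,a)$**

1. Add $a$ to $a_v$. If $\|a_v\|_1<\eta$, return.
2. Set $a'\leftarrow a_v$ and $a_v\leftarrow0$.
3. If $v$ is leaf $k$, add $\sum_ja'_jT_{v,j}$ to $\hat y_k$. Otherwise, expand $a'$ into coefficients of the children's templates, and call $\mathrm{Move}$ on each child with its share.
4. Rebuild the templates of $v$.

**Algorithm 2: SqRT-SMPC**

1. Set $y=y^0$ and $t=t_0:=1/c(y^0)$.
2. Set all anchors to $y$ and all pending coefficients to zero. Build the tree.
3. While the root has a template $T$ with $|\operatorname{slope}(T)|\ge1/(5\kappa)$, call $\mathrm{Move}$ at the root with coefficient $\pm\eta$ on $T$. Choose the sign that gives a negative slope.
4. Recover $y$ by expanding all pending coefficients from the root down. If $t<4\nu/\varepsilon$, double $t$ and go to line 2.
5. Return the policy (5).

We call one execution of lines 2–4 a *phase*, and one call at the root a *step*.

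## V. Properties of SqRT-SMPC

### A. Convexity up to Rotations

We use the following classical fact [18]. If $(\mathcal A,\mathcal B)$ is controllable, $W\succeq0$ and $\Sigma\succ0$, then

$$
\mathcal A^\top H+H\mathcal A-H\mathcal B\Sigma^{-1}\mathcal B^\top H+W=0
$$

has a symmetric solution $H\succeq0$. One such solution is the optimal cost matrix of the associated infinite-horizon regulator.

*Theorem 1 (Convexity up to Rotations)*: Let $y$ and $y^*$ be feasible for the elastic program, and suppose the factors $L_1,\dots,L_N$ of $y$ are invertible. There are orthogonal matrices $O_k$ such that the point $y^\sharp$, obtained from $y^*$ by replacing each $Z_k^*$ by $Z_k^*O_k$, has the following properties.

- (a) It is feasible, and $c(y^\sharp)=c(y^*)$.
- (b) For every block, $X^\sharp\Omega X^\top$ is symmetric positive semidefinite.
- (c) The segment from $y$ to $y^\sharp$ is feasible.

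Consequently, every local minimizer with invertible $L_1,\dots,L_N$ is global, both for the elastic program and for (4).

*Proof*: The objective and the inequalities depend on $Z_k$ only through $Z_kZ_k^\top$. Hence (a) holds for any rotations. For cone blocks, (b) also holds for any rotations, by the Cauchy–Schwarz inequality.

For the covariance blocks, take $O_0=I$ and suppose $O_k$ has been chosen. Write

$$
L=L_{k+1},\qquad Y=Y_k,\qquad Y^\sharp=Y_k^\sharp,\qquad \Sigma=LL^\top,\qquad \Sigma^*=L_{k+1}^*L_{k+1}^{*\top},\qquad G=Y^\sharp Y^\top .
$$

Feasibility gives $Y^\top\Sigma^{-1}Y\preceq I$ and $Y^\sharp Y^{\sharp\top}\preceq\Sigma^*$. Therefore

$$
W:=\Sigma^*-G\Sigma^{-1}G^\top\succeq\Sigma^*-Y^\sharp Y^{\sharp\top}\succeq0 .
$$

Apply the Riccati fact with $\mathcal A=-\Sigma^{-1}G^\top$ and $\mathcal B=I$. It gives a symmetric $H\succeq0$ such that

$$
(G+H)\Sigma^{-1}(G+H)^\top=\Sigma^*. \tag{9}
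$$

Set $L^\sharp=(G+H)L^{-\top}$. By (9), $L^\sharp L^{\sharp\top}=\Sigma^*$, so $L^\sharp=L_{k+1}^*O_{k+1}$ for some orthogonal $O_{k+1}$. Moreover,

$$
X^\sharp\Omega X^\top=L^\sharp L^\top-Y^\sharp Y^\top=H .
$$

This proves (b) by induction.

For $X_\theta=(1-\theta)X+\theta X^\sharp$ with $0\le\theta\le1$, we obtain

$$
X_\theta\Omega X_\theta^\top=(1-\theta)^2X\Omega X^\top+2\theta(1-\theta)X^\sharp\Omega X^\top+\theta^2X^\sharp\Omega X^{\sharp\top}\succeq0 .
$$

The remaining constraints are linear, which proves (c).

The same construction applies to (4). Both objectives are convex, so if $y^*$ is better than $y$, the segment contains better points arbitrarily close to $y$. ∎

The symmetry in (b) is what makes the descent along this segment quantitative.

*Lemma 1 (Local Geometry)*: Suppose $\Gamma=X\Omega X^\top\succ0$. Then (6) defines a Euclidean norm, and the following hold.

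(a) If $\|X'-X\|_X=e\le1/100$, then $X'\Omega X'^\top\succ0$, and for every $\Delta$,

$$
|D\psi(X')[\Delta]-D\psi(X)[\Delta]|\le4e\|\Delta\|_X,\qquad \|\Delta\|_{X'}\ge\tfrac12\|\Delta\|_X .
$$

(b) If $X^\sharp\Omega X^{\sharp\top}\succeq0$ and $X^\sharp\Omega X^\top$ is symmetric positive semidefinite, then

$$
D\psi(X)[X^\sharp-X]+\tfrac12\|X^\sharp-X\|_X\le2r .
$$

*Proof*: The rows of $\Gamma^{-1/2}X$ are orthonormal for the form $\Omega$. By Sylvester's law of inertia, they extend to a square matrix $V$ with $V\Omega V^\top=\Omega$. The linear map $X'\mapsto\Gamma^{-1/2}X'V^{-1}$ preserves the hypotheses and the quadratic forms in (6), and changes $\psi$ by a constant. We may therefore assume $X=[I\mid0]$.

For $\Delta=[\Delta_1\mid\Delta_2]$, we then have

$$
\|\Delta\|_X=\|\Delta\|_F,\qquad D\psi(X)[\Delta]=-\operatorname{tr}\Delta_1 .
$$

(a) Put $\Gamma'=X'\Omega X'^\top$. Then $\|\Gamma'-I\|_F\le2e+e^2\le2.01e$. Thus $\Gamma'\succ0$, $\|\Gamma'^{-1}\|_2\le1.03$ and $\|\Gamma'^{-1}-I\|_F\le2.1e$. The gradient at $X'$ is $-\Gamma'^{-1}X'\Omega$, and

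$$
\|\Gamma'^{-1}X'-X\|_F\le2.1e+1.03e\le4e .
$$

For the norm bound, take $\|\Delta\|_F=1$. We have $\|\Delta\Omega X'^\top\|_F^2\ge\|\Delta_1\|_F^2-2e$ and $\|\Gamma'\|_2^{-2}\ge0.96$. Hence

$$
\|\Delta\|_{X'}^2\ge\big(2\|\Delta_1\|_F^2-0.12\big)-\big(\|\Delta_1\|_F^2-\|\Delta_2\|_F^2+0.021\big)>\tfrac14 .
$$

(b) Write $X^\sharp=[P\mid P']$. The hypotheses say that $P$ is symmetric positive semidefinite and that $P^2\succeq P'P'^\top$. Therefore

$$
\|X^\sharp\|_F\le\sqrt2\,\|P\|_F\le\sqrt2\operatorname{tr}P .
$$

The expression in (b) is at most $r-\operatorname{tr}P+\tfrac12(\sqrt2\operatorname{tr}P+\sqrt r)\le2r$. ∎

Summing over blocks and using the Cauchy–Schwarz inequality, part (a) holds with the same constants for $\phi_k$ and the stage norm.

*Proposition 2 (Steep Descent)*: If $y$ is interior and $t(c(y)-c^*)>2\nu$, there is a nonzero direction $\Delta$ on the whole horizon with

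$$
D\Phi_t(y)[\Delta]\le-\tfrac12\sum_k\|\Delta_k\|_{y_k}.
$$

*Proof*: At an interior point, $L_1,\dots,L_N$ are invertible. Apply Theorem 1 to an optimizer $y^*$, and take $\Delta=y^\sharp-y$. A stage norm is at most the sum of its block norms. Summing Lemma 1(b) gives

$$
D\Phi_t(y)[\Delta]+\tfrac12\sum_k\|\Delta_k\|_{y_k}\le2\nu-t(c(y)-c^*)<0 .\qquad∎
$$

### B. Convergence and Complexity

The construction in part (i) of the next lemma follows [16].

*Lemma 2 (Template Selection)*: Let $\mathcal V\subseteq\mathbb R^s$ be a subspace and let $\sigma:\mathcal V\to\mathbb R^D$ be linear. One can compute vectors $a^j\in\mathcal V$, with $\|a^j\|_1\le1$, such that every $a\in\mathcal V$ satisfies

$$
\sigma(a)=\sum_j\lambda_j\sigma(a^j)\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le\chi\|a\|_1 .
$$

Either of the following can be achieved:

- (i) at most $D$ vectors and $\chi=4D$, in $\mathrm{poly}(s,D)$ operations;
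- (ii) for any $\delta\in(0,1]$, at most $(10D/\delta)^D$ vectors and $\chi=1+4\delta$, in $\mathrm{poly}(s,(10D/\delta)^D)$ operations.

*Proof*: First, $\|a\|_1$ can be minimized over an affine subspace within a factor $1+\delta$ in $\mathrm{poly}(s,1/\delta)$ operations. Indeed, let $a_0$ be the point of least Euclidean norm. The optimal value lies between $\|a_0\|_2$ and $\sqrt s\|a_0\|_2$, and an optimizer is within distance $\sqrt s\|a_0\|_2$ of $a_0$. The objective is $\sqrt s$-Lipschitz, so $O(s^2/\delta^2)$ projected subgradient steps suffice.

Let $\mathcal K=\{\sigma(a):a\in\mathcal V,\ \|a\|_1\le1\}$. We can now maximize a nonzero linear functional over $\mathcal K$ within a factor $2$: fix its value to be $1$, minimize $\|a\|_1$, and normalize.

(i) Identify $\sigma(\mathcal V)$ with the orthogonal complement of $\ker\sigma$ in $\mathcal V$. Then $\mathcal K$ lies in the Euclidean unit ball and contains an orthonormal basis scaled by $s^{-1/2}$. Start with that basis.

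Approximately maximize over $\mathcal K$ each coordinate functional of the current basis. Whenever a value above $2$ is found, replace the corresponding basis vector by the maximizer. Each replacement doubles the absolute determinant, which starts at no less than $s^{-D/2}$ and never exceeds $1$. Thus there are at most $(D/2)\log_2s$ replacements. At termination, every point of the symmetric set $\mathcal K$ has coordinates in $[-4,4]$.

(ii) In the basis from (i), take all nonzero points whose coordinates are multiples of $\delta/D$ in $[-4,4]$. For each, compute a preimage whose $\ell_1$ norm is within a factor $1+\delta$ of the minimum, and normalize it. Include also the vectors from (i).

Round a point of $\mathcal K$ toward zero onto the grid. The remainder has basis coefficients of total size at most $\delta$, so the grid point lies in $(1+\delta)\mathcal K$. The total coefficient needed is at most $(1+\delta)^2+\delta\le1+4\delta$. ∎

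*Proposition 3 (Tree Invariants)*: The following hold throughout a phase, between steps.

- (a) Every template has length at most $1$. The slope of any direction $\Delta$ on the whole horizon equals that of a combination of root templates with coefficient norm $\|\lambda\|_1\le\kappa|\Delta|$.
- (b) A step replaces $y$ by $y\pm\eta T$. Every point $y'$ of this segment is interior and satisfies $\|y'_k-\hat y_k\|_{\hat y_k}\le1/(100\kappa)$, where the anchors are those before the step.
- (c) The first $K$ steps cause at most $(h+1)K$ rebuilds.

*Proof*: (a) The length bound follows from the triangle inequality, by induction on height.

We claim that at height $j$, the signature of any direction $\Delta$ is matched by coefficients of $\ell_1$ norm at most $\sqrt q\,\chi^j|\Delta|$. At a leaf, this is the comparison between $\ell_1$ and $\ell_2$. At an internal node, restrict $\Delta$ to each child and replace it by a template combination with the same signature. Adjacent interfaces still agree, and lengths add over children. Lemma 2 then proves the claim.

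(b) Expanding pending coefficients into the children, or into an anchor, does not change (8). Templates and anchors change only at nodes that pass line 1 of Algorithm 1. At that moment, the node and all its ancestors have zero pending coefficients, and the ancestors are rebuilt afterwards. Rebuilding therefore does not change (8) either. Thus a step adds exactly $\pm\eta T$, and every refreshed anchor equals the new $y_k$.

Before a step, $\|a_v\|_1<\eta$ at each of the $h+1$ nodes containing stage $k$. By (a), every point of the segment is within $(h+2)\eta=1/(100\kappa)$ of the old anchor. Lemma 1(a) gives $\Gamma\succ0$ for all blocks along the segment. The leading entries of cone blocks stay positive by continuity. Consistency is preserved because $T$ is a direction.

(c) Call the $\ell_1$ norm of the argument of $\mathrm{Move}$ its mass. A rebuild requires the node to have received mass at least $\eta$ since its previous rebuild. Since template coefficients have $\ell_1$ norm at most $1$, the node passes no more than that received mass to its children. The root receives total mass $K\eta$. Each level therefore receives at most $K\eta$ and has at most $K$ rebuilds. ∎

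*Theorem 2 (Global Solution in Nearly Linear Time)*: Under Assumptions 1 and 2, Algorithm 2 returns a state-feedback policy that satisfies every constraint of (2) and has cost at most $J^*+\varepsilon$. Put

$$
\Lambda=\log\frac{NdR}{\gamma\varepsilon}.
$$

With a suitable choice of tree, the number of operations is bounded by either of

$$
N\,(d\log N)^{O(n^2)}\,\Lambda
\qquad\text{and}\qquad
N\,d^{O(1)}\exp\!\big(O(\sqrt{\log N\log d})\big)\,\Lambda . \tag{10}
$$

The implied constants are absolute. The second bound is $N^{1+o(1)}\Lambda$ whenever $d=N^{o(1)}$.

*Proof*: **Progress of a step.** Put $e=1/(100\kappa)$. By Lemma 1(a) and Proposition 3(b), at every point $y'$ of a step and for every direction $\Delta$,

$$
|D\Phi_t(y')[\Delta]-\operatorname{slope}(\Delta)|\le4e|\Delta|=\frac{|\Delta|}{25\kappa}. \tag{11}
$$

The same bound holds at the current iterate when no step is taken, since all pending vectors have norm below $\eta$. The chosen signed template has length at most $1$ and slope at most $-1/(5\kappa)$. Each step therefore decreases $\Phi_t$ by at least $\eta/(10\kappa)$.

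**End of a phase.** Suppose $t(c(y)-c^*)>2\nu$, and take $\Delta$ from Proposition 2. Lemma 1(a) gives $\sum_k\|\Delta_k\|_{y_k}\ge|\Delta|/2$. By (11),

$$
\operatorname{slope}(\Delta)\le-\big(\tfrac14-\tfrac1{25}\big)|\Delta|\le-\tfrac15|\Delta| .
$$

By Proposition 3(a), some root template has absolute slope at least $1/(5\kappa)$, so the loop continues. A phase can thus end only when

$$
t(c(y)-c^*)\le2\nu. \tag{12}
$$

**Number of steps.** By Assumption 2, $c(y^0)$ lies between $1$ and a polynomial in $N$, $R$, $1/\gamma$ and $1/\varepsilon$. Hence there are $O(\Lambda)$ phases.

Consider $\Psi=\Phi_t(y)-tc^*$. Initially $\Psi\le1$, because all blocks have $\Gamma\succeq I$. By (12), each doubling of $t$ increases $\Psi$ by at most $2\nu$.

For a lower bound, every interior point satisfies

$$
\|\bar z_k-z_k^{\rm ref}\|^2+\|Z_k\|_F^2\le Rc,\qquad \xi\le c,\qquad \tau_k\le c .
$$

The leading part of each block therefore has norm at most $3R^2(1+c)$. Since $\Gamma\preceq LL^\top$, we have $\psi(X)\ge-r\log\|L\|_2$. It follows that

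$$
\Psi\ge t_0(c-c^*)-\nu\log\big(3R^2(1+c)\big)\ge-2-\nu\log\frac{3R^2\nu}{t_0}.
$$

The last inequality uses $\log x\le x$ at $x=t_0(1+c)/\nu$, together with $t_0(1+c^*)\le2$.

The total decrease of $\Psi$ is consequently $O(\nu\Lambda)$. The algorithm terminates after

$$
O(\nu\Lambda\kappa/\eta)=O(Nd\,\kappa^2h\,\Lambda)
$$

steps.

**Quality of the output.** Take a convex combination of an optimal policy and the policy in Assumption 2(i), with weight $\varepsilon/(2R)$ on the latter. It has margin $\omega$ and cost at most $\min\{R,J^*+\varepsilon/2\}$. The construction in Proposition 1, with $\xi=0$, gives the same bound for $c^*$.

At termination, (12) gives $c(y)\le c^*+\varepsilon/2$. Hence $\rho\xi\le R+1$, so $\xi\le\omega$ and the point is feasible for (4). Its objective is at most $J^*+\varepsilon$. Proposition 1 transfers both conclusions to the policy (5).

**Operation count.** By Proposition 3(c), the steps cause $O(Nd\kappa^2h^2\Lambda)$ rebuilds. Building and expanding the tree in all phases adds $O(Nh\Lambda)$ node operations. Calls that return at line 1 are charged to the parent's rebuild. Initialization costs $Nd^{O(1)}$.

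For the first bound in (10), take $\beta=2$ and $h=\lceil\log_2(N+1)\rceil$, and use Lemma 2(ii) with $\delta=1/h$. Then $\kappa=O(\sqrt q)$. Since $D=O(n^2)$, a node operation costs $(d\log N)^{O(n^2)}$.

For the second bound, use Lemma 2(i) with

$$
h=\Big\lceil\sqrt{\log(N+1)/\log d}\,\Big\rceil,\qquad \beta=\big\lceil(N+1)^{1/h}\big\rceil .
$$

A node operation costs $\mathrm{poly}(\beta,d)$. Both $\beta$ and $\kappa=\sqrt q(4D)^h$ are at most $d^{O(1)}\exp(O(\sqrt{\log N\log d}))$. ∎

*Remark (Covariance steering)*: Theorem 2 also permits $\lambda_{\max}$ in place of the trace in (2), and hence terminal covariance bounds. Such a constraint becomes $\|W\|_2\le s$ with $W=FZ_k$, which is convex and invariant under the rotations. If $W$ has $r$ rows, use the barrier

$$
\psi=-\log\det(sI-WW^\top/s)-\log s
$$

and its Hessian norm. This is a logarithmically homogeneous self-concordant barrier with parameter $r+1$ [19]. Self-concordance gives Lemma 1(a). The standard relations

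$$
-D\psi(X)[X^\sharp]\ge\|X^\sharp\|_X,\qquad -D\psi(X)[X]=\|X\|_X^2=r+1
$$

give Lemma 1(b), with $r+1$ in place of $r$, for every $X^\sharp$ in the cone. The barrier lies between $-(r+1)\log s$ and $-(r+1)\log(s-\|W\|_2)$, so the bounds on $\Psi$ are unchanged.

### C. Limits of Simplification and of Robust Formulations

We now return to the first question of Section I. Toeplitz, banded and move-blocked gains all form proper affine subspaces of the ADF gains.

*Theorem 3 (No Linear Simplification Is Lossless)*: Consider the scalar plant

$$
x_{k+1}=x_k+u_k+\sigma w_k,\qquad x_0=0,
$$

with policies $u_k=\bar u_k+\sigma\sum_{j<k}M_{kj}w_j$. Let $\mathcal M$ be any proper affine subspace of the gain arrays, and let $\sigma_0\in(0,1]$. There are constraints of the form (2), two per stage, for which ADF is strictly feasible at $\sigma=1$, but no policy with gains in $\mathcal M$ is feasible at any $\sigma\ge\sigma_0$.

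*Proof*: For $K\in\{0,1\}^N$, the policy $u_0=0$, $u_k=-K_kx_k$ has gains

$$
M^K_{kj}=-K_k\prod_{j<i<k}(1-K_i).
$$

These multilinear polynomials have distinct nonconstant top-degree monomials $K_{j+1}\cdots K_k$. Together with the constant $1$, they are therefore linearly independent as functions on $\{0,1\}^N$. Thus the arrays $M^K$ affinely span the gain space. Choose $K$ with $M^K\notin\mathcal M$.

For any fixed $\alpha>0$, impose

$$
|\mathbb E(u_k+K_kx_k)|+\alpha\sqrt{\operatorname{Var}(u_k+K_kx_k)}\le\delta,\qquad1\le k\le N .
$$

The policy above satisfies these constraints strictly for every $\delta>0$.

For general gains, the coefficient of $\sigma w_j$ in $u_k+K_kx_k$ is

$$
M_{kj}+K_k\Big(1+\sum_{j<i<k}M_{ij}\Big).
$$

This defines a unit triangular affine map of $M$, which vanishes only at $M^K$. The image of $\mathcal M$ is an affine subspace at some positive $\ell_\infty$ distance $\delta_0$ from zero. Any $0<\delta<\alpha\sigma_0\delta_0$ proves the claim. ∎

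The optimization problem displayed in [1] requires its constraints to hold for all disturbances in a bounded set. For that variant, the quadratic cost is conditionally unavoidable.

We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [20]. For every $\delta>0$ there is a constant $C$ such that no $O(N^{2-\delta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair, one from each list.

*Theorem 4 (Hard Constraints Require Quadratic Time)*: Assume SETH. Consider (1) with additive scalar disturbances $w_k\in[-1,1]$, integer data, and linear constraints that must hold for all disturbance sequences. For no $\delta>0$ can one distinguish infeasible instances from instances feasible with margin $1$ in time $N^{2-\delta}\mathrm{poly}(d,\log R)$, where $R$ bounds the entries of the data.

*Proof*: Let the lists be $a_1,\dots,a_N$ and $a'_1,\dots,a'_N$. Use horizon $2N$, with $A_k=I$, $B_k=0$, $\mu_k=0$ and $x_0=0$. During the first $N$ transitions, let the disturbance vectors be $(a_j,1)$. Afterwards, let them be zero. At time $N+i$, impose

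$$
(a_i',-1)^\top x_{N+i}\le b_i:=\Big\langle a_i',\sum_ja_j\Big\rangle-N+1 .
$$

The instance can be constructed in $N\,\mathrm{polylog}(N)$ time. Because all inner products are nonnegative integers, the worst-case left side is

$$
\sum_j|\langle a_i',a_j\rangle-1|=b_i-1+2\,\#\{j:\langle a_i',a_j\rangle=0\}.
$$

Without an orthogonal pair, every constraint has margin $1$. With an orthogonal pair, some constraint fails. The proposed algorithm would therefore detect such a pair in $O(N^{2-\delta/2})$ time for every $C$. ∎

Theorem 4 is stated in the usual discrete model of computation. Its reduction also applies to the arithmetic model of Theorem 2, provided that orthogonal-pair detection is equally hard there.

## VI. Numerical Example

Two small examples, computed by hand, illustrate the results.

**The loss from Toeplitz gains.** In Theorem 3, take $N=2$ and $K=(0,1)$. The controller must nearly coast at time $1$ and then nearly cancel its error at time $2$. Full ADF is feasible for every $\delta>0$.

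SADF imposes $M_{10}=M_{21}=a$. The two constrained standard deviations are then at least $\sigma|a|$ and $\sigma|1+a|$. Thus SADF is infeasible whenever $\delta<\alpha\sigma/2$.

**The need for rotations.** Consider one covariance block with $L=Y=I_2$, and a second feasible block in Cholesky form:

$$
Y^*=\begin{bmatrix}4&3\\3&4\end{bmatrix},\qquad L^*=\begin{bmatrix}5&0\\24/5&7/5\end{bmatrix}.
$$

At their midpoint, the second diagonal entry of $X\Omega X^\top$ is $(28.8-34)/4=-1.3$. Fixing triangular factors therefore leaves a nonconvex set.

Equation (9) has the solution $H=0$, which gives

$$
O=\frac15\begin{bmatrix}4&3\\-3&4\end{bmatrix},\qquad L^*O=Y^* .
$$

After this rotation, the entire segment is feasible.

## VII. Conclusion

The exact optimum of SMPC with mean–deviation constraints and optimized feedback can be approximated to high accuracy in time nearly linear in the horizon. A Riccati equation aligns the covariance factors of two solutions, and this turns a sparse nonconvex program into one where local descent certifies global optimality. Linear restrictions of the gains cannot preserve that optimum. Hard constraints under bounded disturbances retain a quadratic barrier under SETH.

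Theorem 2 concerns the optimization at one sampling instant, in exact arithmetic. Its constants are large, and we have not implemented the algorithm. Open problems include a finite-precision analysis and a bound of the form $N\,\mathrm{poly}(d,\log N)\Lambda$.
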